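\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asymptotically Sharp Bounds on Noise Amplification for
Generalized Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized orthogonal matching pursuit (gOMP) selects $N$ atoms per iteration.
Given a noisy measurement $y=\Phi x+{\bf n}$ of a $K$-sparse signal, its least
squares estimate after $K$ iterations obeys $\|x-\hat x\|_2\le C\|{\bf n}\|_2$
under a suitable restricted isometry property (RIP). In this paper, we find two
limits of the smallest $C$ that is valid for all real matrices with
$\delta_{NK+K}\le\delta$, the columns not being required to have unit norm. For
fixed $\delta\in(0,1)$ and $N\to\infty$ the limit is $\sqrt{(1+\mu)/(1-\delta)}$,
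where $\mu$ is the positive root of $(11-5\delta)\mu^2+(7-3\delta)\mu=2\delta$.
For fixed $N\ge2$ and $\delta\to0$ it is $(1+\sqrt{4N+1})/(2\sqrt N)$. Both limits
are uniform in $K\ge2$. As $N+K\to\infty$ with $N,K\ge2$, our bounds give the best
constant, up to a factor $1+o(1)$, on the whole range
$\delta\le\sqrt N/(\sqrt K+\sqrt N)$ studied by Satpathi, Das and Chakraborty. We
also prove $C\le2$ for $N\ge3$ and $\delta\le0.05$, where the earlier value was
$52$ and needed $N\ge8$.
\end{abstract}

\section{Introduction}
Compressed sensing \cite{Donoho,Tao} aims to reconstruct a vector
$x\in\mathbb R^n$ with at most $K$ non-zero entries from a measurement
\[
 y=\Phi x+{\bf n},
\]
where $\Phi$ is a real $m\times n$ sensing matrix and ${\bf n}$ is an arbitrary
noise vector. Guarantees are usually stated through the restricted isometry
property (RIP).

\begin{definition}
The RIP constant $\delta_s$ of $\Phi$ is the least $\delta\ge0$ such that
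$(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2$ whenever $z$ has at
most $s$ non-zero entries.
\end{definition}

Generalized orthogonal matching pursuit (gOMP) \cite{WKS,Liu} is a greedy method
which adds $N$ columns (atoms) to its support estimate in every iteration. Without
noise, Satpathi, Das and Chakraborty \cite{SDC} proved recovery in $K$ iterations
under either of the conditions
\begin{equation}\label{eq:sdc}
 \delta_{NK}<\frac{\sqrt N}{\sqrt K+2\sqrt N},\qquad
 \delta_{NK+1}<\frac{\sqrt N}{\sqrt K+\sqrt N}.
\end{equation}
The second was later relaxed to $\delta_{NK+1}<\sqrt{N/(N+K)}$ in \cite{Wen,Chen}.
These two papers also treat support recovery when the non-zero entries are large
compared with the noise.

For arbitrary signals and noise, one asks that the estimate $\hat x$ after $K$
iterations satisfy
\begin{equation}\label{eq:stab}
 \|x-\hat x\|_2\le C\|{\bf n}\|_2 .
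\end{equation}
Theorems 3 and 4 of \cite{SDC} prove (\ref{eq:stab}) under (\ref{eq:sdc}) and
$\delta_{NK+K}<1$. Their constants are at least
$(3+\sqrt{K/N})/\sqrt{1-\delta_{NK+K}}$ and have a pole at the boundary of
(\ref{eq:sdc}). The closest later result that we know is due to Wang, Kwon, Li and
Shim \cite[Theorem 3 and Remark 4]{WKLS}. For $N\ge8$ and $\delta_{NK+K}\le1/8$ it
gives a constant independent of $K$, with the value $52$ when
$\delta_{NK+K}\le0.05$. Those authors point out that their constants are loose. For
orthonormal columns gOMP reduces to hard thresholding, whose sharp constant was
found by Shen and Li \cite{Shen}.

\subsection{Contribution of this paper}
We determine how far the constants of \cite{SDC,WKLS} can be lowered
asymptotically. Put
\begin{equation}\label{eq:const}
 \varphi_N=\frac{1+\sqrt{4N+1}}{2\sqrt N},\qquad
 \psi(\delta)=\sqrt{1+\mu},\qquad
 \mu=\frac{4\delta}{7-3\delta+\sqrt{49+46\delta-31\delta^2}} .
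\end{equation}
For $N,K\ge2$ and $0<\delta<1$, we give examples showing that no constant below
$\max\{\varphi_N,\psi(\delta)\}/\sqrt{1-\delta}$ is valid under
$\delta_{NK+K}\le\delta$. We match this lower bound, uniformly in $K$, both as
$N\to\infty$ and as $\delta\to0$. On the whole range (\ref{eq:sdc}) with
$N,K\ge2$, the best constant turns out to be
\[
 (1+o(1))\,\frac{\varphi_N\,\psi(\delta)}{\sqrt{1-\delta}}
 \qquad\text{as }N+K\to\infty .
\]
The number $\varphi_N$ is the constant of \cite{Shen}. What we add to it is that it
survives a small loss of orthogonality, however large $K$ is. The function $\psi$,
which runs from $1$ to $2/\sqrt3$, appears to be new. We also obtain $C\le2.8$ for
$N\ge8$, $\delta\le1/8$, and $C\le2$ for $N\ge3$, $\delta\le0.05$.

\subsection{Organization of the paper}
Section II fixes the notation and recalls the algorithm. Section III contains the
upper bounds and Section IV shows that they are asymptotically sharp. Sections V
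and VI give a discussion and the conclusions. Three lemmas are proved in the
appendices.

\section{Notations and a brief review of the \textit{g}OMP algorithm}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate
vectors and $T$ for the support of $x$. Indices in $T$ are called correct and the
others incorrect. For an index set $I$, $z_I$ is $z$ with the entries outside $I$
set to zero, $\Phi_I$ consists of the columns indexed by $I$, and $P_I$ is the
orthogonal projection onto their span. The \emph{fit} of a vector $f$ on $I$ is the
vector $z$ supported on $I$ with $\Phi z=P_If$. Throughout, $0<\delta<1$ and
$\kappa=(1+\delta)/(1-\delta)$. A label such as L2 above a relation refers to
Lemma 2.

\subsection{A brief review of the gOMP algorithm}
The algorithm is given in Table \ref{tab:alg}. As in Theorems 3 and 4 of
\cite{SDC}, it stops after $K$ iterations and its output is not pruned. We assume
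$n\ge NK$. The upper bounds hold however ties are broken, and the examples do not
depend on tie breaking.

\begin{table}[ht]
\caption{gOMP algorithm}\label{tab:alg}
\centering
\begin{tabular}{l}
\hline
Start from $\Lambda^0=\emptyset$, $\hat x^0=0$, $r^0=y$. For $k=0,\dots,K-1$:\\
\quad\textit{Identify}: $H^k=$ indices of the $N$ largest magnitudes of
$g^k=\Phi^Tr^k$ outside $\Lambda^k$\\
\quad\textit{Augment}: $\Lambda^{k+1}=\Lambda^k\cup H^k$\\
\quad\textit{Estimate}: $\hat x^{k+1}=$ fit of $y$ on $\Lambda^{k+1}$\\
\quad\textit{Update}: $r^{k+1}=y-\Phi\hat x^{k+1}$\\
Return $\hat x=\hat x^K$.\\
\hline
\end{tabular}
\end{table}

\begin{definition}
For $s\ge NK$, $C_s(N,K,\delta)$ is the least $C\in[0,\infty]$ such that
(\ref{eq:stab}) holds for all real $\Phi$ with $\delta_s\le\delta$, all $K$-sparse
$x$ and all ${\bf n}$. We write $C^*=C_{NK+K}(N,K,\delta)$.
\end{definition}

\section{Analysis of \textit{g}OMP in presence of noise}
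Fix a run with $\delta_{NK+K}\le\delta$. Delete the columns outside
$T\cup\Lambda^K$ and project $y$ onto the span of the remaining ones. This changes
neither the selections nor the estimates, and does not increase $\|{\bf n}\|$. So we
may assume that every index lies in $T\cup\Lambda^K$ and that
\begin{equation}\label{eq:red}
 G=\Phi^T\Phi,\qquad \|G-I\|\le\delta,\qquad {\bf n}=\Phi\nu,\qquad
 y=\Phi w,\qquad w=x+\nu .
\end{equation}
Let
\[
 R^k=T\setminus\Lambda^k,\quad E_k=\|r^k\|^2,\quad
 t_k=\min_{i\in H^k}|g^k_i|,\quad w^k=w-w_{\Lambda^k},\quad X_k=\|w^k\|^2 .
\]
The first two parts of Lemma \ref{L1} are standard; see \cite[Lemma 2]{Xu} and
\cite[Lemma 2]{Wen}.

\begin{lemma}\label{L1}
a) $Nt_k^2\le\|g^k_{H^k}\|^2\le(1+\delta)(E_k-E_{k+1})$.

b) $\|g^k-w^k\|\le\delta\sqrt{X_k}$ and $(1-\delta)X_k\le E_k\le(1+\delta)X_k$.

c) If $R^K\ne\emptyset$, there is $k_0<K$ such that, with $M=K-k_0$, we have
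$|R^{k_0}|=M$ and $|R^{k_0+j}|\ge M-j+1$ for $1\le j\le M$.
\end{lemma}
\begin{proof}
On $H^k$ the vector $g^k$ equals $\Phi^T(r^k-r^{k+1})$, and
$\|r^k-r^{k+1}\|^2=E_k-E_{k+1}$. This gives a). Next, $g^k$ vanishes on
$\Lambda^k$. Outside $\Lambda^k$ it is the image of $w^k$ under a Schur complement
of $G$, whose eigenvalues lie in $[1-\delta,1+\delta]$. Since $E_k=\ip{g^k}{w^k}$,
b) follows. For c), let $k_0$ be the last $k$ with $|R^k|\le K-k$. The stated
inequality says that the later times violate this condition, and
$M\ge|R^{k_0}|\ge|R^{k_0+1}|\ge M$.
\end{proof}

We prove two upper bounds. Theorem \ref{T1} is meant for large $N$ and Theorem
\ref{T2} for small $\delta$. As in \cite{Zhang,Xu,WKLS}, we allow iterations that
select no correct index, and use the decrease of the residual to limit their effect.

\begin{theorem}\label{T1}
We have
\[
 C^*\le(1+2\varepsilon)\frac{\psi(\delta)}{\sqrt{1-\delta}}
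\]
in each of the following cases:

a) $N>\kappa K$ and $\varepsilon^2=\kappa K/(N-\kappa K)$;

b) $N\ge100\kappa^2$, $K$ is arbitrary, and $\varepsilon^2=5\kappa/\sqrt N$.
\end{theorem}

\begin{proof}
The constant $\psi$ comes from the following sharp inequality for least squares on
two overlapping supports.

\begin{lemma}\label{L2}
Let $\|\Phi^T\Phi-I\|\le\delta$ and let the sets $I_1,I_2$ cover all the indices.
Let $u$ be supported on $I_1$, let $P_{I_1}\Phi v=0$, and let $q$ be the fit of
$\Phi v$ on $I_2$. Then
\[
 \|u+q\|\le\frac{\psi(\delta)}{\sqrt{1-\delta}}\,\|\Phi(u+v)\| .
\]
For every $\delta$, equality is attained by a matrix with three columns, with
$I_1=\{1,2\}$, $I_2=\{2,3\}$ and $v\ne0$.
\end{lemma}
\textit{Proof:} In Appendix A.

To use it we need a residual that is nearly orthogonal to all the correct atoms.

\begin{lemma}\label{L3}
In either case of Theorem \ref{T1} there is $k\le K$ with
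$\|P_{T\cup\Lambda^k}r^k\|\le\varepsilon\|{\bf n}\|$.
\end{lemma}
\textit{Proof:} In Appendix B.

For this $k$ put $I_1=T\cup\Lambda^k$, $I_2=\Lambda^K$, $f=P_{I_1}r^k$ and
$u=\hat x^k-x$, and define $v$ by $\Phi v=r^k-f$. Then
\[
 y=\Phi\hat x^k+\Phi v+f,\qquad \Phi(u+v)={\bf n}-f .
\]
Fitting the first identity on $I_2$ gives $\hat x-x=u+q+q'$, where $q'$ is the fit
of $f$. Since $\|q'\|\le\|f\|/\sqrt{1-\delta}$ and $\psi\ge1$,
\[
 \sqrt{1-\delta}\,\|\hat x-x\|\stackrel{L2}{\le}\psi(\delta)\|{\bf n}-f\|+\|f\|
 \stackrel{L3}{\le}(1+2\varepsilon)\psi(\delta)\|{\bf n}\| .\qedhere
\]
\end{proof}

\begin{theorem}\label{T2}
For every $K$ the following hold.

a) $C^*\le1.9$ if $N\ge2$ and $\delta\le0.03$; $C^*\le2$ if $N\ge3$ and
$\delta\le0.05$; and $C^*\le2.8$ if $N\ge8$ and $\delta\le1/8$.

b) $C^*\le\varphi_N+c\,\delta^{1/3}$ for $N\ge2$ and $\delta\le0.03$, where $c$ is
an absolute constant.
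\end{theorem}

\begin{proof}
We compare the part of $w$ that is never selected with
$Z=\|w_{T^c}\|^2=\|\nu_{T^c}\|^2$.

\begin{lemma}\label{L4}
a) For $0<a<b<1$ put $\beta=\delta^2/a^2$ and $B=(1+\delta+a)^2/(1-a^2/b^2)$. If
$B\le N(1-b)^2$ and $\beta B<1-\delta^2$, then $X_K\le\theta^2Z$ with
\[
 \theta^2=\max\Big\{\frac{B}{1-\delta^2},\
 \frac{\beta B}{1-\delta^2-\beta B}\Big\}.
\]
b) As $\delta\to0$, we have $X_K\le\theta^2Z$ with
$\theta=N^{-1/2}+O(\delta^{1/3})$, uniformly in $N\ge2$ and $K$.
\end{lemma}
\textit{Proof:} In Appendix C.

Write $\Lambda=\Lambda^K$, $R=R^K$ and $d=w-\hat x$, so that $\hat x-x=\nu-d$. We
have $d_R=w_R$ and $T^c\subseteq\Lambda$. Hence $X_K\le\theta^2Z$ gives
$\|d_R\|\le\theta\|\nu_\Lambda\|$, and
\[
 \|\nu-d_R\|^2\le\|\nu_\Lambda\|^2+(\|\nu_R\|+\theta\|\nu_\Lambda\|)^2
 \le\Big(\frac{\theta+\sqrt{\theta^2+4}}2\Big)^2\|\nu\|^2 .
\]
The last step uses the norm of
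$\left(\begin{smallmatrix}1&\theta\\0&1\end{smallmatrix}\right)$. Also
$(Gd)_\Lambda=0$, so $\|d_\Lambda\|\le\delta\|d\|$, that is,
$\|d_\Lambda\|\le\delta\|d_R\|/\sqrt{1-\delta^2}$. As
$\|\nu\|\le\|{\bf n}\|/\sqrt{1-\delta}$, we get
\begin{equation}\label{eq:conv}
 C^*\le\frac1{\sqrt{1-\delta}}\Big(\frac{\theta+\sqrt{\theta^2+4}}2
 +\frac{\delta\theta}{\sqrt{1-\delta^2}}\Big).
\end{equation}
Since $C^*$ is non-decreasing in $\delta$, part a) follows from Lemma \ref{L4}a
with these choices:
\[
\begin{array}{ccccccc}
 N\ge&\delta&a&b&B\le&\theta^2\le&C^*\le\\ \hline
 2&0.03&0.06&0.15&1.42&1.43&1.9\\
 3&0.05&0.1&0.25&1.58&1.59&2\\
 8&0.125&0.225&0.43&2.51&3.7&2.8
\end{array}
\]
For $\delta$ below an absolute constant, part b) follows from Lemma \ref{L4}b and
(\ref{eq:conv}). For the remaining $\delta\le0.03$ it follows from a) after
enlarging $c$.
\end{proof}

\section{Sharpness of the bounds}

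\begin{theorem}\label{T3}
For all $N,K\ge2$, $0<\delta<1$ and $s\ge NK$,
\[
 C_s(N,K,\delta)\ge\frac{\max\{\varphi_N,\psi(\delta)\}}{\sqrt{1-\delta}} .
\]
Consequently, uniformly in $K\ge2$, $C^*\to\psi(\delta)/\sqrt{1-\delta}$ as
$N\to\infty$ with $\delta$ fixed, and $C^*\to\varphi_N$ as $\delta\to0$ with
$N\ge2$ fixed.
\end{theorem}

\begin{proof}
We give two examples, both with $\|\Phi^T\Phi-I\|\le\delta$. The two limits then
follow from Theorems \ref{T1}b and \ref{T2}b.

\textit{The factor $\psi(\delta)$.} Fix $0<\delta'<\delta$ and take the equality
case $u,v,q$ of Lemma \ref{L2} for $\delta'$. Extend its Gram matrix by an identity
block to a matrix $G_0$ of size $NK+1$, and extend $u,v,q$ by zeros. Note that
$G_0v$ is a non-zero multiple of $e_3$.

Partition the indices other than $1$ into sets $\Omega_1,\dots,\Omega_K$ of size
$N$, with $2\in\Omega_1$ and $3\in\Omega_K$. For each $j<K$ choose
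$i_j\in\Omega_j\setminus\{2\}$. Obtain $G_\eta$ from $G_0$ by placing a small
$\eta>0$ at the positions $(i_j,i)$ and $(i,i_j)$, for all $j<K$ and
$i\in\Omega_j\setminus\{i_j\}$. For small $\eta$ we have $\|G_\eta-I\|\le\delta$.
Set
\[
 \Phi=G_\eta^{1/2},\qquad x=-u_1e_1+\sum_{j<K}L_je_{i_j},\qquad
 {\bf n}=\Phi\Big(u+v+\sqrt\eta\sum_{i\in\Omega_K\setminus\{3\}}e_i\Big).
\]

Suppose that $\Omega_1,\dots,\Omega_{j-1}$ have been selected, where $j<K$. The
residual does not depend on $L_1,\dots,L_{j-1}$. Atom $i_j$ is orthogonal to all
atoms outside $\Omega_j$, so $L_j$ contributes $L_jG_\eta e_{i_j}$ to the
correlations, a vector whose support is exactly $\Omega_j$. Thus, if
$L_{K-1},\dots,L_1$ are chosen large enough in this order, the first $K-1$
iterations select $\Omega_1,\dots,\Omega_{K-1}$.

The residual for these $K-1$ sets does not depend on any $L_j$, and at $\eta=0$ it
equals $\Phi v$. The atoms of $\Omega_K\setminus\{3\}$ are orthogonal to all others
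and have correlation $\sqrt\eta$. Atom $3$ has correlation $(G_0v)_3+O(\eta)$ and
atom $1$ has correlation $O(\eta)$. So for small $\eta$ the last iteration selects
$\Omega_K$. The error $\hat x-x$ does not depend on the $L_j$ and tends to $u+q$ as
$\eta\to0$. Hence $\|\hat x-x\|/\|{\bf n}\|\to\psi(\delta')/\sqrt{1-\delta'}$. Now
let $\delta'\to\delta$.

\textit{The factor $\varphi_N$.} This is the hard thresholding bound of
\cite{Shen}. Take $\Phi=\sqrt{1-\delta}\,I$ of size $NK+K$. Let $x$ equal $L$ on a
set $T$ of size $K$, and let $y=\Phi w$, where $w$ equals $1-\eta$ on $T$ and $1$
elsewhere. Then gOMP selects exactly $T^c$, and as $\eta\to0$
\[
 (1-\delta)\frac{\|\hat x-x\|^2}{\|{\bf n}\|^2}\to\frac{N+L^2}{N+(L-1)^2}.
\]
The maximum of the right side over $L$ is $\varphi_N^2$.
\end{proof}

The next theorem covers both conditions in (\ref{eq:sdc}), up to their boundary and
with no separate assumption on $\delta_{NK+K}$.

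\begin{theorem}\label{T4}
Let $N,K\ge2$ and $N+K\to\infty$. Uniformly in $s\ge NK$ and
$0<\delta\le\sqrt N/(\sqrt K+\sqrt N)$,
\[
 C_s(N,K,\delta)=(1+o(1))\,\frac{\varphi_N\,\psi(\delta)}{\sqrt{1-\delta}} .
\]
\end{theorem}

\begin{proof}
We first compare orders by the usual averaging argument. Let $Q=\Phi^T\Phi-I$, let
$2\le l\le l'$, and let $z$ be a unit vector carried by $l'$ indices. Averaging
$|z_I^TQz_I|\le\delta_l\|z_I\|^2$ over their subsets $I$ of size $l$ gives
\[
 \Big|(l-1)z^TQz+(l'-l)\sum_iQ_{ii}z_i^2\Big|\le(l'-1)\delta_l .
\]
Since $|Q_{ii}|\le\delta_l$,
\begin{equation}\label{eq:order}
 \delta_{l'}\le\Big(1+\frac{2(l'-l)}{l-1}\Big)\delta_l .
\end{equation}
So $\delta_s\le\delta$ implies $\delta_{NK+K}\le\bar\delta:=(1+3/N)\delta$.

By passing to subsequences, we may assume that each of $N,K$ is either constant or
tends to infinity. If $N$ is constant, then $K\to\infty$, so $\bar\delta\to0$ and
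$\psi(\delta)\to1$. Theorems \ref{T2}b and \ref{T3} give the claim.

If $N\to\infty$, then $\varphi_N\to1$ and $\psi(\bar\delta)-\psi(\delta)\to0$. From
$1-\delta\ge1/(1+\sqrt{N/K})$ we get $(1-\bar\delta)/(1-\delta)\to1$ and
\[
 \bar\kappa:=\frac{1+\bar\delta}{1-\bar\delta}=O\big(1+\sqrt{N/K}\big).
\]
For constant $K$ we have $\bar\kappa K/N\to0$, and for $K\to\infty$ we have
$\bar\kappa/\sqrt N\to0$. In both cases Theorem \ref{T1} applies to $\bar\delta$
with $\varepsilon\to0$, and Theorem \ref{T3} matches it.
\end{proof}

\section{Discussion}
Least squares on a known support amplifies noise by $1/\sqrt{1-\delta}$ in the
worst case. By Theorem \ref{T3}, gOMP stopped at $k=K\ge2$ does not reach this value
however many atoms it selects. Its limiting loss is the factor $\psi(\delta)$, which
is $1+\delta/7+O(\delta^2)$ for small $\delta$ and is always below
$2/\sqrt3\approx1.155$. The first example shows the cause: the noise hides one
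correct atom from the last selection, and no iteration is left once the final fit
has exposed it again.

By Theorem \ref{T4}, neither the growth like $\sqrt{K/N}$ nor the poles of the
constants in \cite{SDC} are real once $N,K\ge2$ and $N+K$ is large. The assumption
$\delta_{NK+K}<1$ made there is automatic for $N,K\ge2$. Indeed, (\ref{eq:order})
bounds $\delta_{NK+K}$ by $(1+3/N)\delta_{NK}$ and by $(1+2/N)\delta_{NK+1}$, while
$2/N\le\sqrt{K/N}$. For $N=8$ and $\delta=0.05$, where \cite{WKLS} gives $52$,
Theorems \ref{T2} and \ref{T3} place $C^*$ between $1.22$ and $2$ for all $K\ge2$.

We have not determined $C^*$ exactly for fixed $N$ and $\delta>0$, and we do not
claim that the error terms $N^{-1/4}$ and $\delta^{1/3}$ are optimal. As in
\cite{SDC}, the columns are not assumed to have unit norm. The upper bounds apply to
normalized matrices too, but the best constant for that class may be smaller. Our
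examples are square. Since all their selected correlations are non-zero, a direct
sum with any flat matrix having $\delta_s\le\delta$ gives flat examples with the
same run.

\section{Conclusions}
For $N,K\ge2$, we have found the worst case noise amplification of $K$ iterations
of gOMP in the limits $N\to\infty$ and $\delta\to0$. This identifies, up to a factor
tending to one as $N+K\to\infty$, the best constant possible in the reconstruction
error bounds of \cite{SDC}. The analysis also gives small explicit constants which
do not depend on the sparsity.

\appendices
\numberwithin{equation}{section}

\section{Proof of Lemma \ref{L2}}
The number $\mu$ in (\ref{eq:const}) is the positive root of
$(11-5\delta)\mu^2+(7-3\delta)\mu-2\delta$. This polynomial is positive at $1/3$, so
$0<\mu<1/3$. The equation for $\mu$ can be written as
\begin{equation}\label{eq:gam}
 1-\frac1\kappa=\frac{\mu(7+11\mu)}{1+5\mu+8\mu^2}.
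\end{equation}
Put $\omega=(1+5\mu)/(8\mu)>1$. Then
\begin{equation}\label{eq:chord}
 \frac{t^2}{1+\mu-t}\le\frac{1-\omega(1-t)}{\mu}
 \qquad\text{for }1/\kappa\le t\le1,
\end{equation}
because the left side is convex, and the two sides agree at $t=1$ and, by
(\ref{eq:gam}), at $t=1/\kappa$.

Let $\Gamma=(1-\delta)(\Phi^T\Phi)^{-1}$, whose eigenvalues lie in $[1/\kappa,1]$,
and let $\Delta=I-\Gamma\succeq0$. Write $\ip{z}{z'}_\Gamma=z^T\Gamma z'$ and
$\|z\|_\Gamma^2=z^T\Gamma z$, and likewise for $\Delta$. The sets $R=I_2^c$ and
$S=I_1^c$ are disjoint. Put $\nu=u+v$ and $d=v-q$. Then $\Gamma^{-1}d$ is supported
on $R$, $\Gamma^{-1}v$ is supported on $S$, $d_R=v_R$ and $v_S=\nu_S$.

Given any $z$, define $p$ supported on $R$ and $p'$ supported on $S$ by
\begin{equation}\label{eq:pp}
 (\Gamma p)_R=(\Gamma z)_R,\qquad(\Gamma p')_S=(\Gamma p)_S .
\end{equation}
The facts just listed give
$\ip zd=\ip pd=\ip pv=\ip{p'}v=\ip{p'}\nu$. Hence
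\begin{equation}\label{eq:cs}
 \ip z{u+q}=\ip{z-p'}\nu\le\|z-p'\|_\Gamma\,\frac{\|\Phi\nu\|}{\sqrt{1-\delta}} .
\end{equation}
It is therefore enough to prove $D:=\|z-p'\|_\Gamma^2-(1+\mu)\|z\|^2\le0$.

Let $\xi=2\mu p-p'$ and $A=(1+\mu)I-\Gamma\succ0$. Since
$\ip zp_\Gamma=\|p\|_\Gamma^2$,
\[
 D=-z^TAz+2z^T\Gamma\xi-4\mu\|p\|_\Gamma^2+\|p'\|_\Gamma^2 .
\]
Completing the square and applying (\ref{eq:chord}) to the eigenvalues of $\Gamma$,
\begin{equation}\label{eq:sq}
 -z^TAz+2z^T\Gamma\xi\le\xi^T\Gamma^2A^{-1}\xi
 \le\frac{\|\xi\|^2-\omega\|\xi\|_\Delta^2}\mu .
\end{equation}
As $p\perp p'$, we have $\|\xi\|^2=4\mu^2\|p\|^2+\|p'\|^2$, and (\ref{eq:pp}) gives
$\|p'\|_\Gamma^2=\ip p{p'}_\Gamma=-\ip p{p'}_\Delta$. Thus
$\|p'\|^2=\|p'\|_\Delta^2-\ip p{p'}_\Delta$. Substituting,
\begin{align}
 \mu D&\le4\mu^2\|p\|_\Delta^2+\|p'\|_\Delta^2-(1+\mu)\ip p{p'}_\Delta
 -\omega\|2\mu p-p'\|_\Delta^2\nonumber\\
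 &=(1-\omega)\|2\mu p+p'\|_\Delta^2\le0,\label{eq:fin}
\end{align}
where the identity uses $8\mu\omega=1+5\mu$.

For equality, choose $h\in\mathbb R^3$ with
\[
 h_1^2=\frac{2\mu}{1+3\mu},\qquad h_3^2=\frac{2\mu}{1+2\mu},\qquad
 \|h\|^2=1-\frac1\kappa .
\]
This is possible because, by (\ref{eq:gam}), $h_1^2+h_3^2\le1-1/\kappa$ reduces to
$3+16\mu+15\mu^2-14\mu^3\ge0$. Let $\Gamma=I-hh^T$, $R=\{1\}$, $S=\{3\}$, and
\[
 p=e_1/h_1,\qquad p'=-2\mu e_3/h_3,\qquad z=A^{-1}\Gamma\xi\ne0 .
\]
The eigenvalues of $\Gamma$ are $1$ and $1/\kappa$, so both steps of (\ref{eq:sq})
are equalities. Also $h^T\xi=4\mu$, whence $\Gamma z=\xi/\mu-4\omega h$. Therefore
\[
 (\Gamma z)_1=\frac2{h_1}-4\omega h_1=\frac1{h_1}-h_1=(\Gamma p)_1,\qquad
 (\Gamma p')_3=-h_3=(\Gamma p)_3,
\]
which is (\ref{eq:pp}). Since $h^T(2\mu p+p')=0$, (\ref{eq:fin}) is an equality and
$D=0$.

Finally take $\nu=\Gamma(z-p')\ne0$. Let $v$ be the multiple of $\Gamma e_3$ with
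$v_3=\nu_3$, and let $u=\nu-v$. Then (\ref{eq:cs}) is an equality, so
$\|u+q\|\ge\psi(\delta)\|\Phi\nu\|/\sqrt{1-\delta}$. Here $v\neq0$, since otherwise
$u+q=\nu$ would contradict $\psi(\delta)>1$.

\section{Proof of Lemma \ref{L3}}
Divide $\Phi$, $y$ and ${\bf n}$ by $\sqrt{1+\delta}$. The eigenvalues of $G$ then
lie in $[1/\kappa,1]$, and the factor $1+\delta$ disappears from Lemma \ref{L1}a.
Put $F_k=\|P_{T\cup\Lambda^k}r^k\|^2$. The vector $g^k$ vanishes on $\Lambda^k$, and
$E_k-F_k$ is the squared distance from $y$ to the span of
$\Phi_{T\cup\Lambda^k}$. Hence
\begin{equation}\label{eq:F}
 F_k\le\kappa\|g^k_{R^k}\|^2,\qquad E_k\le F_k+\|{\bf n}\|^2 .
\end{equation}
If $R^K=\emptyset$, then $F_K=0$. Otherwise count time from the $k_0$ of Lemma
\ref{L1}c, so that the run ends at time $M$. As $H^0$ contains no correct index,
$F_0\le\kappa Mt_0^2\le\kappa ME_0/N$. So
\[
 F_0\le\frac{\kappa M}{N-\kappa M}\|{\bf n}\|^2\qquad\text{if }N>\kappa M .
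\]
This proves case a), and also case b) when $M\le2\sqrt N$.

Now let $N\ge100\kappa^2$ and $M>2\sqrt N$. It suffices to find a time $j$ with
\begin{equation}\label{eq:goal}
 E_j\le9\|{\bf n}\|^2,\qquad M-j\ge\max\{1.8\sqrt N,\ |R^j|/2\}.
\end{equation}
Indeed, by Lemma \ref{L1}a some $k$ with $j\le k<M$ then has
$\|g^k_{H^k}\|^2\le9\|{\bf n}\|^2/(M-j)$. Since $H^k$ carries the $N$ largest
correlations,
\[
 \|g^k_{R^k}\|^2\le\max\Big\{1,\frac{|R^k|}N\Big\}\|g^k_{H^k}\|^2
 \le\max\Big\{\frac5{\sqrt N},\frac{18}N\Big\}\|{\bf n}\|^2
 =\frac{5\|{\bf n}\|^2}{\sqrt N},
\]
and (\ref{eq:F}) finishes the proof.

If $E_1\le9\|{\bf n}\|^2$, then $j=1$ satisfies (\ref{eq:goal}). Otherwise let
$J\ge1$ be the last time with $E_J>9\|{\bf n}\|^2$. Put $x'=3x/2$,
$A_j=\|x'_{R^j}\|_1$ and $Y_j=\|x'_{R^j}\|^2$. We have
$E_j=\ip{g^j}x+\ip{r^j}{{\bf n}}$ and $\Phi(x-\hat x^j)=r^j-{\bf n}$. So for
$j\le J$,
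\begin{equation}\label{eq:two}
 E_j\le\ip{g^j}{x'},\qquad Y_j\le4\kappa E_j .
\end{equation}
Consider $W_j=A_j^2/(4\kappa E_j+Y_j)$. By (\ref{eq:two}) and the Cauchy--Schwarz
inequality, $W_j\le|R^j|/2$ for $j\le J$. Since $R^1=R^0$, we have
$E_1\le t_0A_1-Nt_0^2\le A_1^2/(4N)$. Hence $W_1\ge N/(2\kappa)\ge5\sqrt N$.

Let $1\le j<J$, $l_j=|H^j\cap T|$ and $\zeta^2=Y_j-Y_{j+1}$. Then
\[
 E_j\le t_jA_j+\sum_{i\in H^j\cap T}(|g^j_i|-t_j)|x'_i|,\qquad
 Nt_j^2+\sum_{i\in H^j}(|g^j_i|-t_j)^2\stackrel{L1a}{\le}E_j-E_{j+1}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:drop}
 E_j^2\le(E_j-E_{j+1})(\zeta^2+A_j^2/N).
\end{equation}
Now $W_j$ is the maximum of $2\lambda A_j-\lambda^2(4\kappa E_j+Y_j)$ over
$\lambda$. The maximizer satisfies $\lambda A_j=W_j$ and, by (\ref{eq:two}),
$\lambda^2E_j\ge W_j/(8\kappa)$. Use the same $\lambda$ at time $j+1$ and put
$\sigma=\lambda\zeta$. As $A_j-A_{j+1}\le\sqrt{l_j}\,\zeta$,
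\begin{align*}
 W_{j+1}-W_j&\ge-2\sqrt{l_j}\,\sigma+\sigma^2+4\kappa\lambda^2(E_j-E_{j+1})\\
 &\stackrel{(\ref{eq:drop})}{\ge}-2l_j+\frac{\sigma^2}2
 +\frac1{16\kappa(\sigma^2/W_j^2+1/N)} .
\end{align*}
Suppose $W_j\ge5\sqrt N$. If $\sigma\ge2$, the middle term is at least $2$. If
$\sigma<2$, the last term is at least $N/(19\kappa)>2$. In both cases
$W_{j+1}\ge W_j+2(1-l_j)$.

The delay $D_j=|R^j|-(M-j+1)$ is non-negative by Lemma \ref{L1}c, with $D_1=0$ and
$D_{j+1}=D_j+1-l_j$. Induction therefore gives $W_j\ge5\sqrt N+2D_j$ for
$1\le j\le J$. In particular $|R^J|/2\ge5\sqrt N+D_J$, which is
\[
 M-J-1\ge5\sqrt N-2+|R^J|/2 .
\]
So $J<M$, and $j=J+1$ satisfies (\ref{eq:goal}).

\section{Proof of Lemma \ref{L4}}
If $R^K=\emptyset$, then $X_K=0$. Otherwise count time from the $k_0$ of Lemma
\ref{L1}c, so that $X_M$ is the quantity to be bounded. Put $H^M=R^M$ and
$X_{M+1}=0$. Let $J$ be the first $j\in\{0,\dots,M\}$ with $X_{j+1}\le\beta X_j$. By
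Lemma \ref{L1}c, the set $H^0\cup\dots\cup H^J$ contains at most $J$ correct
indices. Let $B'=B/(1-b)^2$ and $\tau=\min_{j<J}t_j$, with $\tau=0$ if $J=0$. We
claim that
\begin{equation}\label{eq:count}
 (N-B')J\tau^2+(1-\delta^2)X_J\le B(Z+X_{J+1}).
\end{equation}

For $J=0$ this follows from $X_0\le Z+X_1$. Let $J\ge1$. For $j<J$, Lemma \ref{L1}b
and the choice of $J$ give
\begin{equation}\label{eq:pert}
 \|g^j-w^j\|\le\delta\sqrt{X_j}<a\sqrt{X_{j+1}} .
\end{equation}
In particular $g^j$ cannot vanish outside $\Lambda^{j+1}$, so $\tau>0$.

Fix a level $t\ge\tau$. Let $j<J$ be the first time with $t_j\le t$, and put
\[
 V=\{i\notin\Lambda^j:\ |g^j_i|\le t\}.
\]
This set contains every index outside $\Lambda^{j+1}$. So (\ref{eq:pert}) gives
$\|g^j-w^j\|\le a\|w_V\|$. An index $i\in V$ with $(1-b)|w_i|>t$ has
$|w_i-g^j_i|\ge b|w_i|$. Such indices contribute at most $(a/b)^2\|w_V\|^2$ to
$\|w_V\|^2$, and therefore
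\begin{equation}\label{eq:V}
 \Big(1-\frac{a^2}{b^2}\Big)\|w_V\|^2
 \le\sum_{i\notin\Lambda^0,\ (1-b)|w_i|\le t}w_i^2 .
\end{equation}

For each of the $NJ$ indices $i\in H^0\cup\dots\cup H^{J-1}$, let $c_i\ge\tau$ be
the magnitude of its correlation when it is selected. None with $c_i\le t$ is
selected before time $j$. Hence
\begin{align*}
 \sum_{c_i\le t}c_i^2+(1+\delta)E_J
 &\stackrel{L1a}{\le}\|g^j_{V\cap H^j}\|^2+(1+\delta)E_{j+1}
 \stackrel{L1b}{\le}\|g^j_{V\cap H^j}+(1+\delta)w^{j+1}\|^2\\
 &\le(1+\delta+a)^2\|w_V\|^2
 \stackrel{(\ref{eq:V})}{\le}B\sum_{i\notin\Lambda^0,\ (1-b)|w_i|\le t}w_i^2 .
\end{align*}
Multiply by $2t^{-3}$ and integrate over $t\ge\tau$. Each $c_i$ contributes exactly
$1$, so
\[
 NJ+\frac{(1+\delta)E_J}{\tau^2}\le
 B\sum_{i\notin\Lambda^0}\min\Big\{\frac{w_i^2}{\tau^2},\frac1{(1-b)^2}\Big\}.
\]
Use the second entry of the minimum for the at most $J$ correct indices in
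$H^0\cup\dots\cup H^J$. For all other indices use the first; their $w_i^2$ sum to at
most $Z+X_{J+1}$. With $E_J\ge(1-\delta)X_J$, this proves (\ref{eq:count}).

\textit{Part a).} Here $N\ge B'$. If $J=M$, then (\ref{eq:count}) gives
$X_M\le BZ/(1-\delta^2)$. If $J<M$, then $X_J\ge X_{J+1}/\beta$, and
(\ref{eq:count}) gives
\[
 X_M\le X_{J+1}\le\frac{\beta BZ}{1-\delta^2-\beta B}.
\]

\textit{Part b).} Take $a=\delta^{1/2}$ and $b=\delta^{1/3}$. Then $\beta=\delta$,
both $B$ and $B'$ are $1+O(\delta^{1/3})$, and part a) applies for small $\delta$.
If $Z=0$ it gives $X_M=0$, so we may scale to $Z=1$. If $J<M$, the last display
gives $X_M=O(\delta)$.

If $J=M$, put $\rho=\sqrt M\,\tau$. Then (\ref{eq:count}) reads
$(N-B')\rho^2+(1-\delta^2)X_M\le B$. So $\rho=O(1)$ and
\begin{equation}\label{eq:min}
 \min\{\rho^2,X_M\}\le\frac B{N-B'+1-\delta^2}=\frac{1+O(\delta^{1/3})}N .
\end{equation}
Take the set $V$ at level $t=\tau$. Since $|V\cap T|\le M$,
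\[
 \|w_{V\cap T}\|\le\rho+a\|w_V\|\le\rho+a\big(\|w_{V\cap T}\|+1\big).
\]
As $R^M\subseteq V\cap T$, it follows that $\sqrt{X_M}\le\rho+O(\delta^{1/2})$.
Together with (\ref{eq:min}), this gives $\sqrt{X_M}\le N^{-1/2}+O(\delta^{1/3})$.

\end{document}
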